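# A Second-Moment Proof of Asymptotic Normality for Profile Smooth Backfitting with Longitudinal/Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Carroll, Maity, Mammen and Yu (2009a). The theorem says that the profile smooth backfitting estimator in a partially linear additive model for repeated measures is asymptotically normal. It also says that the estimator is semiparametric efficient if the errors are Gaussian and the working covariance is correct. As in the original, we assume a fixed working covariance, smooth design densities, twice continuously differentiable additive projections, a nonsingular information matrix and bandwidths of order $n^{-1/5}$. The original proof combines a uniform expansion of the backfitting estimator with a bracketing entropy bound. We replace the former by an $L^2$ estimate for one integral equation, and the latter by integration by parts. Second moments then suffice where exponential moments were assumed.

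**Keywords:** Additive models; Integration by parts; Partially linear model; Profile estimation; Repeated measures; Semiparametric efficiency; Smooth backfitting

## 1 Introduction

This paper concerns the large-sample behavior of the regression parameter estimator in a partially linear additive model for clustered data. There are $n$ independent and identically distributed clusters of fixed size $J$. Omitting the cluster index, the model is

$$
\begin{aligned}
&Y_j=Z_j^\top\theta_{\rm true}+\sum_{d=1}^D m_{d,\rm true}(X_{dj})+\epsilon_j,\qquad j=1,\dots,J;\\
&E(\boldsymbol\epsilon\mid \mathbf X,\mathcal Z)=0,\qquad \operatorname{cov}(\boldsymbol\epsilon\mid \mathbf X,\mathcal Z)=\Sigma_{\rm true}.
\end{aligned}\tag{1}
$$

Here $\mathbf X=(X_{dj})$ takes values in $[0,1]^{DJ}$, $\mathcal Z=(Z_1,\dots,Z_J)$ is a $q\times J$ matrix, and $\Sigma_{\rm true}$ is positive definite. The functions $m_{d,\rm true}$ are square integrable and absorb the intercept.

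For $D=1$, efficient kernel estimators are due to Wang et al. (2005) and Lin and Carroll (2006). For general $D$, Carroll et al. (2009a), henceforth CMMY, profile out the functions by the smooth backfitting method of Mammen et al. (1999), in its repeated measures form (Carroll et al. 2009b). Yu et al. (2011) treat the case $J=1$, and Cho et al. (2023) consider Hilbert-space-valued responses. Ma et al. (2013) and Cheng et al. (2014) obtain related results for clustered data, but for spline estimators.

The closest earlier proofs are those of CMMY and Yu et al. (2011), which share one plan. First, the backfitting estimator is expanded uniformly, allowing for a regression function that is not additive. Next, the derivative of its error is bounded uniformly. Finally, the error is placed in a class of Lipschitz functions, and a maximal inequality based on bracketing entropy and exponential tails is applied. Hiabu et al. (2022) simplify the nonparametric theory for $J=1$ through a projection interpretation. Uniform expansions remain central to recent work on confidence bands (Kim and Choi 2026).

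For $\theta_{\rm true}$, neither the expansion nor the maximal inequality is needed. The backfitting error solves a linear integral equation whose right side is a sample mean. Inverting that equation and computing a variance bounds the error and its derivative in $L^2$. Integration by parts then disposes of the remainder terms in the profile estimator. No result from the backfitting literature or from empirical process theory is invoked.

Several ingredients are borrowed. The three-term decomposition of the remainder and the idea of differentiating the fitting equation come from CMMY and Yu et al. (2011). Compactness arguments for additive projections appear in Breiman and Friedman (1985) and Bickel et al. (1993). Comparing the empirical operator with its limit goes back to Mammen et al. (1999). The integration by parts underlies the $L^2$ form of Koksma's inequality (Zaremba 1968); see Radulović and Wegkamp (2017) for its use with empirical processes. Our contribution is to show that these devices, used with second moments alone, prove the whole theorem.

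Section 2 defines the smoother and states the property we need. Section 3 states the theorem of CMMY, and Section 4 compares the proofs. Complete proofs are in the appendix.

## 2 Local Linear Smooth Backfitting and its Residuals

### 2.1 The Estimator

Fix a positive definite working covariance matrix $\Sigma$, and put $B=\Sigma^{-1}=(b_{jk})$. Write $\mathbb P_n$ for the average over clusters and $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure. For real functions $g=(g_1,\dots,g_D)$, let $g(\mathbf X)$ be the $J$-vector with entries $\sum_d g_d(X_{dj})$.

Given a kernel $K^0$ and bandwidths $h_d$, define for $x,u\in[0,1]$

$$
K_d(x,u)=\frac{K^0\{(x-u)/h_d\}}{\int_0^1K^0\{(w-u)/h_d\}\,dw},\qquad
v_d(x,u)=\begin{pmatrix}1\\ (u-x)/h_d\end{pmatrix},\qquad \kappa_d=v_dK_d .
$$

Let $\mathbf W$ be a $J$-vector of responses observed on each cluster. Local linear smooth backfitting minimizes

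$$
\mathbb P_n\int(\mathbf W-Lf)^\top B\,(\mathbf W-Lf)\prod_{d,j}K_d(x_{dj},X_{dj})\,d\mathbf x,
\qquad (Lf)_j=\sum_d v_d(x_{dj},X_{dj})^\top f_d(x_{dj}),\tag{2}
$$

over $f=(f_1,\dots,f_D)\in L^2([0,1];\mathbb R^{2D})$. Each $f_d=(f_{d0},f_{d1})^\top$ consists of a level and a scaled slope.

Each $K_d(\cdot,u)$ integrates to one. Hence (2) equals $\langle f,\widehat Gf\rangle-2\langle f,\widehat a\rangle$ plus a constant, and its minimizers are the solutions of

$$
(\widehat Gf)(x)\equiv\widehat M(x)f(x)+\int_0^1\widehat V(x,t)f(t)\,dt=\widehat a(x).\tag{3}
$$

Here $\widehat M$ is block diagonal, and the blocks are

$$
\begin{aligned}
\widehat M_d(x)&=\mathbb P_n\sum_j b_{jj}\,\kappa_d(x,X_{dj})\,v_d(x,X_{dj})^\top,\\
\widehat V_{ds}(x,t)&=\mathbb P_n\sum_{j,k:\,(d,j)\ne(s,k)}b_{jk}\,\kappa_d(x,X_{dj})\,\kappa_s(t,X_{sk})^\top,\\
\widehat a_d(x)&=\mathbb P_n\sum_j\kappa_d(x,X_{dj})\,(B\mathbf W)_j .
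\end{aligned}
$$

For a solution $\widehat f$, the fitted components are $\widehat\eta_d=\widehat f_{d0}$. The backfitting residual is $\widehat{\mathbf R}=\mathbf W-\widehat\eta(\mathbf X)$.

**Remark 1.** CMMY split off the intercept $\widehat m_0=\mathbb P_n\mathbf 1^\top B\mathbf W/\mathbf 1^\top B\mathbf 1$ and center the components. This gives the same residuals. Their centering subtracts from $\widehat\eta_d$ the constant

$$
\gamma_d=(\mathbf 1^\top B\mathbf 1)^{-1}\,\mathbb P_n\sum_j(B\mathbf 1)_j\int\kappa_d(x,X_{dj})^\top\widehat f_d(x)\,dx,
$$

and stationarity of (2) under the addition of a constant gives $\sum_d\gamma_d=\widehat m_0$.

### 2.2 Properties Without Assuming Additivity

**ASSUMPTIONS**

- **C1.** $\mathbf X$ has a Lebesgue density. The density $p^d_j$ of $X_{dj}$ is positive and continuously differentiable on $[0,1]$. For $(d,j)\neq(s,k)$, the density $p^{ds}_{jk}$ of $(X_{dj},X_{sk})$ is continuously differentiable on $[0,1]^2$.
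- **C2.** $K^0$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **C3.** The bandwidths are nonrandom, and $n^{1/5}h_d\to c_d\in(0,\infty)$.

Call a response $\mathbf W$ *admissible* if $E|\mathbf W|^2<\infty$ and its additive projection has twice continuously differentiable components $\eta_d$ on $[0,1]$. Explicitly,

$$
\mathbf W=\eta(\mathbf X)+\mathbf R,\qquad E\{\mathbf R^\top B\,g(\mathbf X)\}=0\quad\text{for all square integrable } g.\tag{4}
$$

We call $\mathbf R$ the population residual. We do not require $E(\mathbf R\mid\mathbf X)=0$.

**Proposition 1.** *Assume C1–C3. With probability tending to one, (3) is solvable for every response, its solutions are Lipschitz, and they all give the same residual, which is linear in the response. Moreover:*

*(a) If $\mathbf W$ is admissible, the solution can be chosen so that $\Delta_d=\widehat\eta_d-\eta_d$ satisfies*

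$$
\|\Delta_d\|=O_p(n^{-2/5}),\qquad\|\Delta_d'\|=O_p(n^{-1/5}),\qquad d=1,\dots,D.
$$

*(b) For any two admissible responses $\mathbf W^{(1)}$ and $\mathbf W^{(2)}$,*

$$
\mathbb P_n\,\widehat{\mathbf R}^{(1)\top}B\,\widehat{\mathbf R}^{(2)}=\mathbb P_n\,\mathbf R^{(1)\top}B\,\mathbf R^{(2)}+O_p(n^{-3/5}).\tag{5}
$$

## 3 Profiling in the Partially Linear Additive Model

### 3.1 The Method

Let $\widehat{\mathbf R}^Y$ be the backfitting residual of $\mathbf Y$. Let $\widehat{\mathcal U}$ be the $q\times J$ matrix whose rows are the backfitting residuals of the rows of $\mathcal Z$. The estimator of CMMY is

$$
\widehat\theta=\big(\mathbb P_n\,\widehat{\mathcal U}B\,\widehat{\mathcal U}^\top\big)^{-1}\,\mathbb P_n\,\widehat{\mathcal U}B\,\widehat{\mathbf R}^Y.\tag{6}
$$

It depends on the data only through inner products of the kind in (5).

### 3.2 Asymptotic Theory

Let $\mathcal U$ be the matrix of population residuals of the rows of $\mathcal Z$, and put $S_Z(\Sigma)=E(\mathcal U\Sigma^{-1}\mathcal U^\top)$.

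**Proposition 2.** *Assume model (1) and C1–C3. Suppose that $\mathbf Y$ and the rows of $\mathcal Z$ are admissible, and that $S_Z(\Sigma)$ is invertible. Then*

$$
\begin{aligned}
n^{1/2}(\widehat\theta-\theta_{\rm true})&=S_Z^{-1}(\Sigma)\,n^{-1/2}\sum_{i=1}^n\mathcal U_i\Sigma^{-1}\boldsymbol\epsilon_i+o_p(1)\\
&\Rightarrow\text{Normal}\big\{0,\;S_Z^{-1}(\Sigma)\,E(\mathcal U\Sigma^{-1}\Sigma_{\rm true}\Sigma^{-1}\mathcal U^\top)\,S_Z^{-1}(\Sigma)\big\}.
\end{aligned}\tag{7}
$$

*For $\Sigma=\Sigma_{\rm true}$, the limiting covariance is $S_Z^{-1}(\Sigma_{\rm true})$.*

**Remark 2.** This is Proposition 2 of CMMY, with the same estimator, bandwidths and conclusion. We read their error moments as conditional on the covariates, as in (1). Their joint density assumption and their A1, A4 and A5 imply C1–C3. Their A2 and A3, which they impose on the additive projections of both $\mathbf Y$ and $\mathcal Z$, imply admissibility. We do not use their exponential moments for $\mathcal Z$, their moments of order above $5/2$ for $\mathbf Y$, or their lower bound on the bivariate densities.

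### 3.3 Semiparametric Efficiency

**Proposition 3.** *In addition to the assumptions of Proposition 2, let $\boldsymbol\epsilon$ be $\text{Normal}(0,\Sigma_{\rm true})$ given the covariates, and let $\Sigma=\Sigma_{\rm true}$. Then the efficient influence function for $\theta_{\rm true}$ in the Gaussian model is*

$$
\Psi=S_Z^{-1}(\Sigma_{\rm true})\,\mathcal U\,\Sigma_{\rm true}^{-1}\boldsymbol\epsilon .
$$

*The variance bound is $S_Z^{-1}(\Sigma_{\rm true})$, and $\widehat\theta$ is regular and attains it.*

**Remark 3.** The simulations of CMMY also use the local constant smoother, obtained by taking $v_d\equiv1$. Appendix A.4 shows that Propositions 2 and 3 hold for it under the same assumptions.

## 4 Discussion and Conclusions

The hardest remainder in the original proof is the sample inner product of a row of $\mathcal U$ with the backfitting error. That row need not have conditional mean zero given $\mathbf X$, and the error depends on the same sample, so conditioning does not help. Identity (A.10) below separates the two factors for every sample, and their dependence no longer matters. The same identity handles the remainder involving $\boldsymbol\epsilon$, for which Yu et al. (2011) use a separate truncation argument.

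Because (A.10) needs only an $L^2$ bound on a derivative, we never identify the leading bias or the leading stochastic term of the smoother. This is why the uniform expansion can be dropped. We do not reprove that expansion (Proposition 1 of CMMY), and we do not treat their score test.

## Appendix: Proofs and Complements

### A.1 Proof of Proposition 1

Put $h=\max_dh_d$, and take $n$ large enough that $h\le1/2$. By C3, both $h^2$ and $(nh)^{-1/2}$ are of exact order $n^{-2/5}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Vectors and matrices carry the Euclidean norm $|\cdot|$. A prime denotes the almost-everywhere derivative in the first argument.

We identify an integral operator with its kernel. The $L^2$ norm of the kernel bounds the operator norm. For functions on $[0,1]$ or $[0,1]^2$, set

$$
\|g\|_h^2=\|g\|^2+h^2\|g'\|^2 .
$$

We use three elementary bounds. First, a Lipschitz $g$ on $[0,1]$ satisfies $|g(x)|^2\le|g(y)|^2+2\|g\|\|g'\|$. Integrating over $y$ gives

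$$
\|g\|_\infty^2\le\|g\|^2+2\|g\|\|g'\|\le2h^{-1}\|g\|_h^2.\tag{A.1}
$$

Second, let $\phi$ be a random Lipschitz function determined by one cluster, with integrable Lipschitz constant. Integrating the variance of a sample mean gives

$$
E\|\mathbb P_n\phi-E\phi\|_h^2\le n^{-1}E\|\phi\|_h^2.\tag{A.2}
$$

Third, the denominator of $K_d(x,u)$ is free of $x$ and lies in $[h_d/2,h_d]$. So by C2, both $\phi=\kappa_d$ and $\phi=\kappa_dv_d^\top$ are Lipschitz in $x$ and satisfy

$$
|\phi(x,u)|+h|\phi'(x,u)|\le Ch^{-1}I(|x-u|\le h).\tag{A.3}
$$

**Step 1: The coefficients.** The univariate and bivariate densities are bounded. By (A.3), so are $E\widehat M$, $hE\widehat M'$, $E\widehat V$ and $hE\widehat V'$, uniformly in $n$. By (A.2) and (A.3),

$$
\|\widehat M-E\widehat M\|_h=O_p\{(nh)^{-1/2}\}=O_p(h^2),\qquad
\|\widehat V-E\widehat V\|_h=O_p\{(nh^2)^{-1/2}\}=o_p(1).\tag{A.4}
$$

Let $\mu_2=\int z^2K^0(z)\,dz$. At interior points, a change of variables shows that $E\widehat M$ and $E\widehat V$ converge to $M$ and $V$, with blocks

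$$
M_d(x)=\sum_jb_{jj}\,p_j^d(x)\operatorname{diag}(1,\mu_2),\qquad
V_{ds}(x,t)=\sum_{j,k:\,(d,j)\ne(s,k)}b_{jk}\,p_{jk}^{ds}(x,t)\operatorname{diag}(1,0).
$$

Bounded convergence and (A.4) give

$$
\|\widehat M-M\|+\|\widehat V-V\|=o_p(1).\tag{A.5}
$$

For every $x\in[0,1]$, one of the intervals $[x-h_d,x]$ and $[x,x+h_d]$ lies in $[0,1]$. Hence, for any unit vector $(\alpha,\beta)$,

$$
(\alpha,\beta)\,E\widehat M_d(x)\,(\alpha,\beta)^\top\ge c\min_{\pm}\int_0^1(\alpha\pm\beta z)^2K^0(z)\,dz .
$$

The right side is bounded away from zero. Also $\|\widehat M-E\widehat M\|_\infty=O_p(h^{3/2})$ by (A.1) and (A.4). Therefore $\|\widehat M^{-1}\|_\infty\le C$ with probability tending to one.

**Step 2: Inverting the equation.** Let $N$ be the space of constant $f$ with all $f_{d1}=0$ and $\sum_df_{d0}=0$. Its elements merely move constants between components. Let $\Pi$ be the orthogonal projection onto $N$, which is an integral operator with constant kernel. Put

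$$
T=M^{-1}(V+\Pi),\qquad\widehat T=\widehat M^{-1}(\widehat V+\Pi).
$$

We claim that $I+T$ is injective. Suppose $f=-Tf$. By C1 the kernel of $T$ is continuously differentiable, and hence so is $f$. Writing $g_d=f_{d0}$, we have

$$
0=\langle f,(M+V+\Pi)f\rangle=E\{g(\mathbf X)^\top Bg(\mathbf X)\}+\mu_2\sum_{d,j}b_{jj}E\{f_{d1}(X_{dj})^2\}+\|\Pi f\|^2 .
$$

Thus every $f_{d1}$ vanishes, $\Pi f=0$, and $\sum_sg_s(X_{s1})=0$ almost surely. For each $d$, the set

$$
\Big\{x\in[0,1]^D:\ \sum_sg_s(x_s)=0,\ \ g_d'(x_d)\ne0\Big\}
$$

meets every line parallel to the $d$th axis in isolated points. By Fubini's theorem it has Lebesgue measure zero. Since $\mathbf X$ has a density, $g_d'(X_{d1})=0$ almost surely. Since $p_1^d>0$, $g_d$ is constant. So $f\in N$ and $f=\Pi f=0$, which proves the claim.

The Fredholm alternative says that if $T$ has a square integrable kernel and $I+T$ is injective, then $I+T$ has a bounded inverse. The kernel of $T$ is bounded, so Step 1 gives

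$$
\|\widehat T-T\|=\big\|\widehat M^{-1}\{\widehat V-V-(\widehat M-M)T\}\big\|=o_p(1).
$$

By the Neumann series, with probability tending to one $\widehat G+\Pi=\widehat M(I+\widehat T)$ is invertible and

$$
\|(\widehat G+\Pi)^{-1}\|_{\rm op}\le C.\tag{A.6}
$$

From now on we work on the event where (A.6) and $\|\widehat M^{-1}\|_\infty\le C$ hold.

Since $L$ vanishes on $N$, we have $\widehat G\Pi=\Pi\widehat G=0$ and $\Pi\widehat a=0$. The solutions of (3) are therefore exactly the elements of $(\widehat G+\Pi)^{-1}\widehat a+N$. They give a single residual, which is linear in $\mathbf W$. Each solution satisfies $f=\widehat M^{-1}(\widehat a-\widehat Vf)$, so it is Lipschitz.

**Step 3: The right side of the error equation.** Let $f_d^*=(\eta_d,h_d\eta_d')^\top$. Choose the solution $\widehat f$ for which $\delta=\widehat f-f^*$ has $\Pi\delta=0$. Then

$$
(\widehat G+\Pi)\delta=\widehat M\delta+\widehat V\delta=\widehat r,\qquad\text{where }\ \widehat r=\widehat a-\widehat Gf^*.\tag{A.7}
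$$

Define the Taylor remainder $\tau_s(t,u)=\eta_s(u)-\eta_s(t)-(u-t)\eta_s'(t)$. Its derivative is $\tau_s'(t,u)=-(u-t)\eta_s''(t)$, so $|\tau_s|+h|\tau_s'|\le Ch^2$ when $|t-u|\le h$. Substituting $\mathbf W=\eta(\mathbf X)+\mathbf R$ in $\widehat a$ gives

$$
\begin{aligned}
\widehat r_d(x)&=\mathbb P_n\sum_j\kappa_d(x,X_{dj})\,\{(B\mathbf R)_j+\rho_{dj}(x)\},\\
\rho_{dj}(x)&=b_{jj}\,\tau_d(x,X_{dj})+\sum_{(s,k)\ne(d,j)}b_{jk}\int\tau_s(t,X_{sk})K_s(t,X_{sk})\,dt .
\end{aligned}\tag{A.8}
$$

The part of $\widehat r_d(x)$ containing $\mathbf R$ has mean zero. This is (4), with $g_d$ equal to a coordinate of $\kappa_d(x,\cdot)$ and the other components of $g$ equal to zero. Each product $\kappa_d\rho_{dj}$ satisfies (A.3) with an extra factor $h^2$. Hence $\|E\widehat r\|_h\le Ch^2$. By (A.2) and (A.3),

$$
E\|\widehat r-E\widehat r\|_h^2\le C(nh)^{-1}(E|\mathbf R|^2+h^4).
$$

Together these give

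$$
\|\widehat r\|_h=O_p(h^2).\tag{A.9}
$$

**Step 4: Proof of (a).** By (A.6), (A.7) and (A.9), $\|\delta\|=O_p(h^2)$. Differentiating (A.7) gives

$$
\widehat M\delta'=\widehat r\,'-\widehat V'\delta-(E\widehat M')\delta-(\widehat M'-E\widehat M')\delta .
$$

By Step 1 and (A.1),

$$
\begin{aligned}
h\|\delta'\|&\le C\big\{\|\widehat r\|_h+\|\widehat V\|_h\|\delta\|+\|\delta\|+\|\widehat M-E\widehat M\|_h\|\delta\|_\infty\big\}\\
&\le O_p(h^2)+O_p(h^{3/2})\,\|\delta\|_h .
\end{aligned}
$$

As $\delta$ is Lipschitz, $\|\delta\|_h$ is finite and the last term can be absorbed. Thus $\|\delta\|_h=O_p(h^2)$. This proves (a), because $\Delta_d=\delta_{d0}$.

**Step 5: Proof of (b).** For each response, $\widehat{\mathbf R}=\mathbf R-\Delta(\mathbf X)$. The two averages in (5) therefore differ by

$$
-\,\mathbb P_n\mathbf R^{(1)\top}B\Delta^{(2)}(\mathbf X)-\mathbb P_n\mathbf R^{(2)\top}B\Delta^{(1)}(\mathbf X)+\mathbb P_n\Delta^{(1)}(\mathbf X)^\top B\Delta^{(2)}(\mathbf X).
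$$

By (a) and (A.1), $\|\Delta_d\|_\infty=O_p(n^{-3/10})$ for both responses. So the last term is $O_p(n^{-3/5})$.

For either of the first two terms, drop the superscripts and define

$$
F_d(t)=\mathbb P_n\sum_j(B\mathbf R)_j\,I(X_{dj}\ge t),\qquad 0\le t\le1 .
$$

By (4), $F_d(t)$ has mean zero, so $E\{F_d(t)^2\}\le C/n$ for all $t$. Hence $|F_d(0)|+\|F_d\|=O_p(n^{-1/2})$. Writing $\Delta_d(u)=\Delta_d(0)+\int_0^1\Delta_d'(t)I(u\ge t)\,dt$, we obtain

$$
\mathbb P_n\mathbf R^\top B\Delta(\mathbf X)=\sum_d\Big\{\Delta_d(0)F_d(0)+\int_0^1\Delta_d'(t)F_d(t)\,dt\Big\}.\tag{A.10}
$$

By the Cauchy–Schwarz inequality and (a), this is $O_p(n^{-1/5}n^{-1/2})=O_p(n^{-7/10})$. ∎

### A.2 Proof of Proposition 2

The response $\mathbf Y-\mathcal Z^\top\theta_{\rm true}=m_{\rm true}(\mathbf X)+\boldsymbol\epsilon$ is a linear combination of admissible responses, so it is admissible. Since $E(\boldsymbol\epsilon\mid\mathbf X)=0$, its population residual is $\boldsymbol\epsilon$. Let $\widehat{\boldsymbol\epsilon}$ be its backfitting residual. By linearity $\widehat{\mathbf R}^Y=\widehat{\mathcal U}^\top\theta_{\rm true}+\widehat{\boldsymbol\epsilon}$. Substituting in (6) and applying (5) to each entry gives

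$$
\begin{aligned}
\widehat\theta-\theta_{\rm true}&=\big(\mathbb P_n\widehat{\mathcal U}B\widehat{\mathcal U}^\top\big)^{-1}\mathbb P_n\widehat{\mathcal U}B\widehat{\boldsymbol\epsilon}\\
&=\big\{\mathbb P_n\mathcal UB\mathcal U^\top+O_p(n^{-3/5})\big\}^{-1}\big\{\mathbb P_n\mathcal UB\boldsymbol\epsilon+O_p(n^{-3/5})\big\}.
\end{aligned}
$$

By the law of large numbers, the first factor converges in probability to $S_Z^{-1}(\Sigma)$. The matrix $\mathcal U$ is a function of the covariates. So by (1), $\mathcal UB\boldsymbol\epsilon$ has mean zero and finite covariance $E(\mathcal UB\Sigma_{\rm true}B\mathcal U^\top)$. The central limit theorem and Slutsky's lemma give (7). ∎

### A.3 Proof of Proposition 3

The argument is the usual tangent space calculation, as in CMMY. We use two standard facts (van der Vaart 1998, Section 25.3 and Lemma 25.23).

- The efficient influence function is the vector $\Psi$ whose coordinates lie in the closed linear span of the scores, and which satisfies $E(\Psi\dot\ell)=a$ for every submodel with score $\dot\ell$ along which $\theta$ has derivative $a$.
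- An estimator that is asymptotically linear with this influence function is regular and attains the bound $E(\Psi\Psi^\top)$.

Here $B=\Sigma_{\rm true}^{-1}$, and the scores of the Gaussian model are

$$
\dot\ell=\{\mathcal Z^\top a+g(\mathbf X)\}^\top B\boldsymbol\epsilon+\xi .
$$

The vector $a$ perturbs $\theta$, and $g$ perturbs the component functions. The term $\xi$ comes from perturbing $\Sigma_{\rm true}$ and the covariate law, if these are unknown. It is an even function of $\boldsymbol\epsilon$, while $\Psi$ is odd, so $E(\Psi\xi)=0$.

Since $\mathcal Z^\top a-\mathcal U^\top a$ is an additive function of $\mathbf X$, (4) gives

$$
E(\Psi\dot\ell)=S_Z^{-1}E\big[\mathcal UB\{\mathcal Z^\top a+g(\mathbf X)\}\big]=S_Z^{-1}E(\mathcal UB\mathcal U^\top)\,a=a .
$$

The choice $g(\mathbf X)=\mathcal U^\top a-\mathcal Z^\top a$ has twice continuously differentiable components. With $\xi=0$, it shows that $a^\top\mathcal UB\boldsymbol\epsilon$ is a score for every $a$. In particular, each coordinate of $\Psi$ is a score. Thus $\Psi$ is the efficient influence function, and $E(\Psi\Psi^\top)=S_Z^{-1}$. By (7), it is the influence function of $\widehat\theta$. ∎

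### A.4 The Local Constant Smoother

This complement is not needed for the results above. Take $v_d\equiv1$ and $f^*=\eta$. Steps 1 and 2 hold with the slope coordinates deleted. Formula (A.8) holds with $\tau_s(t,u)=\eta_s(u)-\eta_s(t)$, which satisfies $|\tau_s|+h|\tau_s'|\le Ch$ for $|t-u|\le h$. So the variance in Step 3 is still $O\{(nh)^{-1}\}$, and $|E\widehat r|+h|E\widehat r\,'|\le Ch$ on $[0,1]$.

On $[2h,1-2h]$ the last bound improves to $Ch^2$, as the two kinds of term in $\rho_{dj}$ show.

- The first term contributes $b_{jj}\int K^0(z)\{\eta_d(x+h_dz)-\eta_d(x)\}\,p_j^d(x+h_dz)\,dz$ to $E\widehat r_d(x)$. This is $O(h^2)$ by the symmetry of $K^0$, and its derivative is $O(h)$.
- In the other terms, $u\mapsto\int\tau_s(t,u)K_s(t,u)\,dt$ is $O(h^2)$ on $[h,1-h]$ and $O(h)$ elsewhere. Its $L^1$ norm is thus $O(h^2)$. The bound follows from (A.3) and the boundedness of the bivariate densities.

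Hence $\|\widehat r\|_h=O_p(h^{3/2})$. Step 4 and (A.1) now give

$$
\|\Delta_d\|=O_p(n^{-3/10}),\qquad\|\Delta_d'\|=O_p(n^{-1/10}),\qquad\|\Delta_d\|_\infty=O_p(n^{-1/5}).
$$

So (A.10) is $O_p(n^{-3/5})$. For the quadratic term in Step 5, put $H(t)=\mathbb P_nI(X_{dj}\ge t)-\Pr(X_{dj}\ge t)$. Then $H(0)=0$ and $\|H\|=O_p(n^{-1/2})$. The same integration by parts gives

$$
\mathbb P_n\Delta_d(X_{dj})^2=\int\Delta_d^2\,p_j^d+2\int\Delta_d\Delta_d'H=O_p(n^{-3/5}).
$$

By the Cauchy–Schwarz inequality, (5) holds. Appendices A.2 and A.3 then apply unchanged. ∎
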